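# Beyond Scale Recovery: A Short Proof of the Synthetic-to-Real Distillation Bound via the Law of Sines

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial Semantic Distillation (SSD) trains a student on synthetic images to match both the predictions of a teacher and the directions of its attribution maps. He et al. bound the real-data risk of such a student by recovering the unknown scale of each map and then reassembling the map error from two components. In this paper, we show that the scale never has to be recovered. The law of sines bounds the whole map error at once, through a linear inequality that holds for all maps, and one chain of triangle inequalities carries this error to real data. The proof is self-contained and gives the full theorem. It also lowers the factor $2+4/\eta_0^2$ of the SSD loss to $4/\eta_0^2$, where $\eta_0$ is the coherence level, after which no term of the bound can be reduced by a constant factor. We further give a direct proof of the accompanying separation between SSD and logit-only distillation.

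## 1. Introduction

Knowledge distillation fits a student model to the soft predictions of a teacher [6]. When the training data are unavailable, the student learns from synthesized images [9], although it is ultimately judged on real ones. The UniDFKD framework of He et al. [5] addresses this mismatch with SSD, a cosine loss between the class attribution maps of the two models.

The main guarantee for SSD is a synthetic-to-real risk bound [5, Theorem B.5]. It controls the KL risk on real images by the KL and SSD losses on the synthetic pool. Its central difficulty is that neither loss measures the distance between two maps: one sees their spatial means, and the other sees their angle. The existing proof therefore takes a detour through the scale of the student map. This raises a question: *can the mean and the angle bound the distance directly?*

We find that they can. The teacher map, the student map and their difference form a triangle, and the law of sines converts the angle measured by SSD into the angle between the teacher map and the difference. A single projection then gives the required estimate.

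This paper contributes the following:

- We prove the risk bound at full strength from two short lemmas and the triangle inequality (Sec. 4). The resulting bound has a smaller SSD coefficient.
- We show that every constant in the resulting bound is sharp (Sec. 5.1).
- We reprove the companion separation theorem [5, Theorem B.6] without computing second-moment matrices or invoking a convergence theorem for convex optimization (Sec. 5.2).

## 2. Related Work

### 2.1. Distillation with Attribution Maps

Class activation maps [13] were used as distillation targets in CAT-KD [4]. Parchami-Araghi et al. [11] combined the KL loss with a cosine loss on explanations and observed less reliance on backgrounds. On the theoretical side, Phuong and Lampert [12] showed that a linear student learns the projection of the teacher onto the span of the data, which is the mechanism behind the failure of logit matching in Sec. 5.2. The two theorems studied here are due to He et al. [5], whose proofs are the only earlier ones we know. We keep their outline, which passes from the losses to the map error and then through a reference student. We also keep their separating example, with the object position frozen.

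### 2.2. Angle and Divergence Inequalities

Both of our tools are known in other forms. Lemma 4.2 is the case of a line and a hyperplane in an inequality for two subspaces [3, Proposition 2.2], and its angular form appears in [2, Corollary 12(iv)]. Comparisons between the KL divergence and logit distances are given in [5, 8, 10]. Lemma 4.1 is the comparison stated in [5], and we prove it by the usual argument for Hoeffding's lemma [7] with Popoviciu's bound on the variance. What we add is the use of the angle inequality in place of scale recovery, and the sharp bound that results. All tools are proved below, so no cited result is needed.

## 3. Revisiting the Risk Bound for SSD

### 3.1. Setup

**Maps.** There are $C\ge2$ classes and $N\ge2$ patches. A map $u\in\mathbb R^N$ has mean $\bar u=\frac1N\sum_nu_n$ and norm $\|u\|=(\frac1N\sum_nu_n^2)^{1/2}$, so that $|\bar u|\le\|u\|$. We set $\cos(u,v)=0$ if either map is zero, and $\sin=\sqrt{1-\cos^2}$. The coherence of $u$ is $\eta(u)=|\bar u|/\|u\|$, with $\eta(0)=0$. For $M\in\mathbb R^{N\times C}$ with columns $M_c$, let $\|M\|^2=\sum_c\|M_c\|^2$, and let $\bar M\in\mathbb R^C$ list the column means. Logit vectors carry the Euclidean norm $\|\cdot\|_2$.

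Let $P$ and $Q$ be the real and synthetic laws of the images. For a function $F$ of the image, $\|F\|_P$ and $\|F\|_Q$ denote the root mean square of its norm under these laws.

**Models.** The teacher assigns arbitrary logits $z^{\mathcal T}\in\mathbb R^C$ and maps $M^{\mathcal T}\in\mathbb R^{N\times C}$ to each image. Students share a bounded patch representation $\psi\in\mathbb R^{N\times D}$, with row average $\bar\psi$, and a fixed bias $\tilde b$. The student with head $W\in\mathbb R^{D\times C}$ has
$$M^W=\psi W,\qquad z^W=W^\top\bar\psi+\tilde b .$$
With the centering matrix $\Pi=I-\frac1C\mathbf 1\mathbf 1^\top$ and a scale $s>0$, its logit error and readout gap are
$$\delta=\Pi(z^W-z^{\mathcal T}),\qquad \rho=\bar M^W-s\bar M^{\mathcal T}-\delta .$$

**Losses.** Fix a temperature $T>0$ and let $p_T(z)=\mathrm{Softmax}(z/T)$. The KL loss is $\ell=T^2D_{\mathrm{KL}}(p_T(z^{\mathcal T})\,\|\,p_T(z^W))$, with risks $\mathcal R_P=\mathbb E_P\ell$ and $\mathcal R_Q=\mathbb E_Q\ell$. The SSD loss and the fraction of teacher maps with coherence below a level $\eta_0$ are
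$$\mathcal L_{\mathrm{SSD}}=\frac1C\sum_c\mathbb E_Q\big[1-\cos(M_c^{\mathcal T},M_c^W)\big],\qquad q=\frac1C\sum_cQ\big(\eta(M^{\mathcal T}_c)<\eta_0\big).$$

**Shift factors.** With $a/0=\infty$ for $a>0$ and $0/0=0$, put
$$\kappa_{\mathrm{pool}}=\sup_{w\in\mathbb R^D}\frac{\|w^\top\bar\psi\|_P^2}{\|w^\top\bar\psi\|_Q^2},\qquad \kappa_{\mathrm{patch}}=\sup_{w\in\mathbb R^D}\frac{\|w^\top\bar\psi\|_P^2}{\|\psi w\|_Q^2}.$$
These are the factors of [5], with their quadratic forms written as norms.

**Boundedness.** We assume that, $Q$-almost surely, $\|M_c^{\mathcal T}\|\le B_{\mathcal T}$ and $\|M^W_c\|\le B_{\mathcal S}$ for all $c$, and that the entries of $\Pi z^{\mathcal T}$ and $\Pi z^W$ lie in $[-B_z,B_z]$. We do not need these bounds on real images. For any $z\in[-B_z,B_z]^C$, every entry of $p_T(z)$ is at least
$$p_{\min}=\big(1+(C-1)e^{2B_z/T}\big)^{-1}.$$

### 3.2. Why Does Scale Recovery Appear?

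The cosine ignores the length of the student map $v$. To compare $v$ with a teacher map $u$, He et al. [5, Lemma B.4] write $v=\lambda u/\|u\|+w$ with $w\perp u$. They solve the equation of the means for the scale error $\lambda-\|u\|$, bound it through the coherence, square the result, and add $\|w\|^2$ back by Pythagoras' theorem. The component $w$ is thus charged twice, once inside the scale error and once on its own. Both the detour and the second charge disappear if we instead project $u$ onto the error $v-u$.

## 4. A Direct Proof of the Risk Bound

### 4.1. From Losses to Errors

Each loss needs one lemma.

**Lemma 4.1 (the KL loss is half a variance).** *On every image, $\ell\le\frac14\|\delta\|_2^2$. If both centered logit vectors lie in $[-B_z,B_z]^C$, then also $\ell\ge\frac{p_{\min}}2\|\delta\|_2^2$.*

*Proof.* Let $z=\Pi z^{\mathcal T}$ and $f(t)=T^2\log\sum_ce^{(z_c+t\delta_c)/T}$. The derivative $f''(t)$ is the variance of the entries of $\delta$ under $p_T(z+t\delta)$. By Taylor's theorem, for some $\xi\in(0,1)$ and $\pi=p_T(z+\xi\delta)$,
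$$\ell=f(1)-f(0)-f'(0)=\tfrac12f''(\xi)=\tfrac12\min_{m\in\mathbb R}\sum_c\pi_c(\delta_c-m)^2 .$$
Taking $m$ midway between the largest entry $a$ and the smallest entry $b$ of $\delta$ gives $\ell\le\frac18(a-b)^2\le\frac14\|\delta\|_2^2$. In the bounded case $\pi_c\ge p_{\min}$, and $\sum_c(\delta_c-m)^2\ge\|\delta\|_2^2$ because $\sum_c\delta_c=0$. $\square$

**Lemma 4.2 (mean and angle bound the distance).** *For all $u,v\in\mathbb R^N$,*
$$\eta(u)\,\|v-u\|\le|\bar v-\bar u|+\|v\|\sin(u,v).$$

*Proof.* We may assume that $u$ and $d=v-u$ are nonzero. Projecting onto $d$ gives
$$\frac u{\|u\|}=\cos(u,d)\frac d{\|d\|}+r,\qquad\|r\|=\sin(u,d).$$
Take means and multiply by $\|d\|$ to get $\eta(u)\|d\|\le|\bar d|+\|d\|\sin(u,d)$. The law of sines says that $\|d\|\sin(u,d)=\|v\|\sin(u,v)$, both sides being the distance from $v$ to the line $\mathbb Ru$. $\square$

### 4.2. From Synthetic to Real Images

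**Theorem 4.3 (synthetic-to-real risk bound).** *Let $\kappa=\kappa_{\mathrm{patch}}<\infty$. For any reference head $W^\star$, scale $s>0$ and level $\eta_0\in(0,1]$, put*
$$\varepsilon_Q=\|M^{W^\star}-sM^{\mathcal T}\|_Q,\qquad\varepsilon_P=\|\Pi(z^{W^\star}-z^{\mathcal T})\|_P .$$
*Every student $W$ of Sec. 3.1 satisfies*
$$\mathcal R_P\le\kappa\,(\mathcal B+\varepsilon_Q^2)+\tfrac12\varepsilon_P^2,\tag{1}$$
*where*
$$\mathcal B=\frac4{\eta_0^2}\Big(\frac{2\mathcal R_Q}{p_{\min}}+\|\rho\|_Q^2+CB_{\mathcal S}^2\,\mathcal L_{\mathrm{SSD}}\Big)+C(B_{\mathcal S}+sB_{\mathcal T})^2q .$$

*Proof.* Both steps use the Cauchy–Schwarz inequality in the form
$$(a+b+c)^2\le4a^2+4b^2+2c^2.\tag{2}$$

**Step 1: synthetic images.** For $u=sM_c^{\mathcal T}$ and $v=M_c^W$, Lemma 4.2 gives
$$\eta(u)\|v-u\|\le|\delta_c|+|\rho_c|+B_{\mathcal S}\sin(u,v).$$
By Eq. (2) and $\sin^2\le2(1-\cos)$,
$$\|v-u\|^2\le\frac4{\eta_0^2}\Big(\delta_c^2+\rho_c^2+B_{\mathcal S}^2\big(1-\cos(u,v)\big)\Big)+(B_{\mathcal S}+sB_{\mathcal T})^2\,\mathbf 1\{\eta(u)<\eta_0\},$$
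where the last term alone suffices if $\eta(u)<\eta_0$. The scale $s$ changes neither the cosine nor the coherence. Summing over $c$, using $\|\delta\|_2^2\le2\ell/p_{\min}$ from Lemma 4.1 and averaging over $Q$ gives $\|M^W-sM^{\mathcal T}\|_Q^2\le\mathcal B$.

**Step 2: real images.** Apply in turn Lemma 4.1, the triangle inequality, the definition of $\kappa$ to each column of $W-W^\star$, and the triangle inequality with Step 1:
$$\begin{aligned}2\sqrt{\mathcal R_P}\le\|\delta\|_P&\le\|z^W-z^{W^\star}\|_P+\varepsilon_P\\&\le\sqrt\kappa\,\|M^W-M^{W^\star}\|_Q+\varepsilon_P\le\sqrt{\kappa\mathcal B}+\sqrt\kappa\,\varepsilon_Q+\varepsilon_P .\end{aligned}$$
Squaring with Eq. (2) gives Eq. (1). $\square$

**Reading Theorem 4.3.** Theorem B.5 of [5] is Eq. (1) with $\mathcal B$ replaced by
$$\mathcal B_{\mathrm{KD}}=\frac{8\mathcal R_Q}{\eta_0^2p_{\min}}+2C\Big(1+\frac2{\eta_0^2}\Big)B_{\mathcal S}^2\mathcal L_{\mathrm{SSD}}+\frac{4\|\rho\|_Q^2}{\eta_0^2}+C(B_{\mathcal S}+sB_{\mathcal T})^2q .$$
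Since $\mathcal B_{\mathrm{KD}}=\mathcal B+2CB_{\mathcal S}^2\mathcal L_{\mathrm{SSD}}\ge\mathcal B$, that theorem follows for all values of its parameters. The surplus term is the second charge identified in Sec. 3.2. Tab. 1 compares the two arguments. The change of method lies in its first two rows, and the last two rows streamline steps that both proofs share.

*Table 1. Ingredients of the two proofs.*

| | He et al. [5] | This paper |
|---|---|---|
| Map error | Decompose, solve for the scale, square, reassemble | Project onto the error and take means |
| Geometric lemma | Quadratic, with coherence and norm hypotheses | Linear, with no hypothesis or parameter |
| KL comparison | Softmax Hessian and a matrix bound cited from [1] | One scalar identity, proved in place |
| Transfer | Square roots of second-moment matrices and two separate splits | One chain of norms |

## 5. Further Analysis

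The proof of the risk bound is complete and uses nothing from this section.

### 5.1. Sharpness of the Constants

The right-hand side of Eq. (1) has six terms, four from $\mathcal B$ and two approximation errors. A two-image example shows that the short proof loses no constant in any of them.

**Proposition 5.1 (sharp constants).** *Theorem 4.3 becomes false if any one of the six terms is multiplied by a fixed constant smaller than $1$.*

*Construction.* Take $C=N=D=2$, $s=1$, $\tilde b=0$ and $k=(1,-1)^\top$, and let $u,d\in\mathbb R^2$ be Euclidean unit vectors. Each law consists of one image. On the synthetic image, $\psi$ has columns $(1,1)^\top$ and $(1,-1)^\top$, so the map $\psi w$ has norm $\|w\|_2$ and mean $w_1$. On the real image both rows of $\psi$ equal $d^\top$. Hence $\kappa=1$. Set
$$M^{\mathcal T}=\psi uk^\top,\qquad W=(u+d)k^\top,\qquad W^\star=(u-d)k^\top,$$
with $B_{\mathcal T}=1$ and $B_{\mathcal S}=\|u+d\|_2$. The teacher logits are $z^W-\frac12d_1k$ on the synthetic image and $z^{W^\star}-2k$ on the real image. Fix $B_z$ large enough to bound all these logits.

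*Verification.* We have $\varepsilon_Q^2=2$ and $\frac12\varepsilon_P^2=4$. The synthetic image has $\delta=\rho=\frac12d_1k$, and the real image has $\delta=4k$. As $T\to\infty$, $p_{\min}\to\frac12$, so Lemma 4.1 gives $\ell\to\frac14\|\delta\|_2^2$ on both images. Thus $\mathcal R_P\to8$, and the KL and readout terms each tend to $2d_1^2/\eta_0^2$.

(i) Let $u=(\sin2\phi,\cos2\phi)$, $d=(\sin\phi,\cos\phi)$ and $\eta_0=\sin2\phi$ for small $\phi>0$. Then $q=0$, $B_{\mathcal S}=2\cos\frac\phi2$ and $\mathcal L_{\mathrm{SSD}}=1-\cos\frac\phi2$. As $\phi\to0$, the six limiting terms tend, in order, to $\frac12,\frac12,1,0,2,4$.

(ii) Let $u=-d=(0,1)$ and $\eta_0=1$. Then $B_{\mathcal S}=0$ and $q=1$, and the six terms are $0,0,0,2,2,4$.

Both lists sum to $8$, and each term is positive in at least one of them. $\square$

### 5.2. Separation from Logit-Only Distillation

The second theorem of [5] shows that the KL loss alone can fail where SSD succeeds.

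**Theorem 5.2 (separation; [5, Theorem B.6]).** *Let $C,N\ge2$, $T>0$ and $\alpha>1$. There are a representation $\psi$ with $C$ foreground and $C$ background channels and labeled laws $P,Q$ with the following properties. The pooled background has $\alpha$ times the norm of the pooled foreground, and $P$ and $Q$ have equal channel means and variances. The bias-free linear teacher with head $[\Pi;0]$ has accuracy $1$ on $P$, and all its maps have coherence $1/\sqrt N$. For bias-free students with unconstrained heads $W=[W_{\mathrm{fg}};W_{\mathrm{bg}}]$:*

1. *$\kappa_{\mathrm{pool}}=\infty$ and $\kappa_{\mathrm{patch}}=1$.*
2. *The minimizer of $\mathcal R_Q$ of least Frobenius norm has $\mathcal R_Q=0$, $\mathcal R_P>0$ and accuracy $1/C$ on $P$. Gradient descent from $0$ converges to it for every step size $0<\gamma\le C/(1+\alpha^2)$.*
3. *For each $\lambda>0$, all global minimizers of $\mathcal R_Q+\lambda\mathcal L_{\mathrm{SSD}}$ have $W_{\mathrm{bg}}=0$, $\mathcal R_P=0$ and accuracy $1$ on $P$.*

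*Construction.* An image is a pair $(y,b)\in\{1,\dots,C\}^2$ with label $y$. Its first patch is $(Ne_y,0)$, and its other patches are $(0,\beta e_b)$ with $\beta=\alpha N/(N-1)$. Hence $\bar\psi=(e_y,\alpha e_b)$. Let $P$ be uniform on all pairs and $Q$ uniform on the pairs with $b=y$. The teacher logits $\Pi e_y$ predict $y$. Each teacher map is nonzero on the first patch and zero elsewhere, which gives coherence $1/\sqrt N$.

*Proof.* Each patch depends on only one of $y$ and $b$, so it has the same law under $P$ and $Q$. In particular, the channel moments agree.

(1) The same observation gives $\|w^\top\bar\psi\|_P\le\|\psi w\|_P=\|\psi w\|_Q$. Equality holds for $w=(\mathbf 1/N,\mathbf 1/\beta)$, whose map is identically $1$, so $\kappa_{\mathrm{patch}}=1$. For $w=(\alpha e_1,-e_1)$, the score $w^\top\bar\psi$ vanishes under $Q$ but not on the image $(1,2)$, so $\kappa_{\mathrm{pool}}=\infty$.

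(2) The head $W^\circ=[\Pi;\alpha\Pi]/(1+\alpha^2)$ has logits $\Pi(e_y+\alpha^2e_b)/(1+\alpha^2)$. They equal the teacher logits when $b=y$, and they always predict $b$. Hence $\mathcal R_Q=0$, $\mathcal R_P>0$, and the real accuracy is $1/C$. Any head $W$ with $\mathcal R_Q=0$ satisfies $(W_{\mathrm{fg}}+\alpha W_{\mathrm{bg}})\Pi=\Pi$. Taking traces gives $\langle W,W^\circ\rangle_F=\frac{C-1}{1+\alpha^2}=\|W^\circ\|_F^2$. Thus $W-W^\circ\perp W^\circ$, and $W^\circ$ is the unique minimizer of least norm.

On synthetic images, the head $tW^\circ$ predicts the probabilities $\frac1C\mathbf 1+h(t)\Pi e_y$, where $h(t)=1-C/(e^{t/T}+C-1)$. The gradient of $\ell$ in $z^W$ is $T(p_T(z^W)-p_T(z^{\mathcal T}))$, so
$$\nabla\mathcal R_Q(tW^\circ)=\frac{T(1+\alpha^2)}C\big(h(t)-h(1)\big)W^\circ .$$
Gradient descent from $0$ therefore changes only the scalar $t$. Since $0<h'\le1/T$ on $[0,1]$, each step raises $t$ by an amount in $[0,1-t]$. The iterates increase to a solution of $h(t)=h(1)$, that is, to $t=1$.

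(3) The teacher head makes both losses zero, so every global minimizer does too. A zero SSD loss makes the student maps vanish off the first patch on all synthetic images, which means $W_{\mathrm{bg}}=0$. Both models then ignore $b$, so $\mathcal R_P=\mathcal R_Q=0$ and the student has the accuracy of the teacher. $\square$

**Reading Theorem 5.2.** The two laws agree patch by patch and differ only in how the patches are paired. This one fact gives both the equal channel moments and $\kappa_{\mathrm{patch}}\le1$. The dynamics reduce to a monotone scalar sequence, which also yields an explicit step size.

## 6. Conclusion

This paper gives a direct proof of the synthetic-to-real risk bound for SSD. Projecting the teacher map onto the error lets the law of sines turn a mean and an angle into a distance, with no estimate of the student's scale. The argument proves the full theorem of He et al. and removes one surplus term, after which all constants are sharp.

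## References

[1] D. Böhning. Multinomial logistic regression algorithm. *Annals of the Institute of Statistical Mathematics*, 44:197–200, 1992.

[2] D. Castano, V. E. Paksoy, and F. Zhang. Angles, triangle inequalities, correlation matrices and metric-preserving and subadditive functions. arXiv:1407.2800, 2014.

[3] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516, 2019.

[4] Z. Guo, H. Yan, H. Li, and X. Lin. Class attention transfer based knowledge distillation. In *CVPR*, 2023.

[5] X. He, T. Chu, Z. Cheng, Y. Su, Q. Xia, G. Lu, J. Wang, and W. Li. Beyond statistical priors: Architecture-agnostic data-free knowledge distillation via unified explicit semantics. arXiv:2608.09287, 2026.

[6] G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.

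[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] R. Karim, T. Feigl, C. Mutschler, and F. Ott. Steal the knowledge, inherit the mark: TwinMark for distillation watermarking via second moments and class multiplexing. arXiv:2609.19011, 2026.

[9] R. G. Lopes, S. Fenu, and T. Starner. Data-free knowledge distillation for deep neural networks. arXiv:1710.07535, 2017.

[10] B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi, and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.

[11] A. Parchami-Araghi, M. Böhle, S. Rao, and B. Schiele. Good teachers explain: Explanation-enhanced knowledge distillation. arXiv:2402.03119, 2024.

[12] M. Phuong and C. H. Lampert. Towards understanding knowledge distillation. In *ICML*, 2019. arXiv:2105.13093.

[13] B. Zhou, A. Khosla, A. Lapedriza, A. Oliva, and A. Torralba. Learning deep features for discriminative localization. In *CVPR*, 2016.
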